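\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\He}{\mathsf{H}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\EL}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\title{On the minimax optimality of overparameterized variational autoencoders in Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

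\begin{document}
\maketitle

\begin{center}
\begin{minipage}{0.8\textwidth}
Variational autoencoders (VAEs) are among the most widely used generative models. Their known rates of convergence in Wasserstein distance are, however, polynomially slower than the minimax rate, which adversarial and diffusion models attain. We close this gap for smooth densities. We first prove a dimension-free inequality that bounds the distance between a smoothed VAE and a Gaussian kernel density estimator in terms of the evidence lower bound. From it we deduce that a VAE with a suitable decoder variance, trained over an arbitrarily large class, achieves the rate $n^{-(1+\alpha)/(2\alpha+d)}$ up to logarithmic factors, for every smoothness $\alpha>0$. The rate holds in Wasserstein $1$ distance and, for bounded perturbations of strongly log-concave densities, in Wasserstein $2$ distance. A penalty on the decoder variance alone makes the method adaptive to $\alpha$. If the prior is learned, an encoder with one diagonal Gaussian layer suffices for $\alpha\le2$.
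\end{minipage}
\end{center}
\textbf{Keywords:} Variational autoencoders, overparameterization, nonparametric maximum likelihood, Wasserstein distance, adaptive estimation\\
\textbf{MSC 2020:} 62G07, 62G20, 68T07

\section{Introduction}

A generative model turns observations $X_1,\dots,X_n\in\R^d$ from an unknown distribution $P$ into a mechanism for drawing new points. The variational autoencoder of \citet{kingma} and \citet{rezende} draws a latent variable $Z$ from a \emph{prior} $\pi$ and returns $g(Z)+\sigma\xi$. Here $g$ is the \emph{decoder}, $\sigma>0$ is the noise level and $\xi$ is standard normal. The decoder is fitted together with an \emph{encoder} $e(\cdot|x)$ by maximizing the evidence lower bound (ELBO)
\begin{equation}\label{eq:elbo}
\frac1n\sum_{i=1}^n\Big(\int\log\varphi_\sigma\big(X_i-g(z)\big)\,e(\mathrm dz|X_i)-\KL\big(e(\cdot|X_i)\,\|\,\pi\big)\Big),
\end{equation}
where $\varphi_\sigma$ is the density of $\N(0,\sigma^2I_d)$. Later versions use many stochastic layers \citep{vahdat} or learn the prior \citep{tomczak}.

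The usual benchmark for such a method is the minimax rate in Wasserstein distance. For $\alpha$-smooth densities in dimension $d\ge2$ it equals
\begin{equation}\label{eq:rate}
n^{-\frac{1+\alpha}{2\alpha+d}},
\end{equation}
up to a logarithm if $d=2$ \citep{nilesweed}. Adversarial methods \citep{liang,stephanovitch} and diffusion models \citep{oko} are known to attain this rate up to lower order factors. For VAEs the question has, to our knowledge, remained open. Likelihood theory controls the Hellinger distance, in which the best possible rate is $n^{-\alpha/(2\alpha+d)}$. For $d\ge3$ and $\alpha<d/(d-2)$, a Wasserstein bound of this order is even weaker than the rate $n^{-1/d}$ obtained by memorizing the sample. The difficulty is that a likelihood measures how much mass is misplaced, but not how far it has to be moved.

We show that maximizing the unmodified objective \eqref{eq:elbo} nevertheless gives the rate \eqref{eq:rate}, up to logarithmic factors and for all $\alpha>0$. No upper bound on the size, the Lipschitz constants or the latent dimension of the networks is needed. The noise level is the only source of regularization, and it can be learned from the data.

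The proof rests on the following observation. Appending a noisy copy of the data point to the latent variable turns any VAE into a VAE with a smaller noise level and the same ELBO. Averaged over the sample, the new latent coordinate is distributed as a Gaussian kernel density estimator (KDE). Under the prior, it is distributed as a smoothed version of the model. If these two laws were far apart, the ELBO could be raised above the largest likelihood that a Gaussian mixture can reach. Talagrand's inequality converts this into a transport bound with an extra factor $\sigma$, which is the factor that separates the Hellinger rate from \eqref{eq:rate}. Since the comparison is between the KDE and the \emph{smoothed} model, the VAE does not inherit the bias of the KDE.

\paragraph{Related work}
\citet{tang} prove an excess risk bound for VAEs over classes of bounded complexity. \citet{kwon} obtain the minimax Hellinger rate, up to logarithms, for a likelihood-based generative model with a network of controlled size. This is the best previous guarantee we know of for the densities considered here. \citet{chae23} and \citet{martinez} derive Wasserstein rates for sieve maximum likelihood with low-dimensional targets, and \citet{chae22} proves a faster rate for an adversarial method than the one of \citet{chae23}. The PAC-Bayesian Wasserstein bounds of \citet{mbacke} contain the reconstruction error as an additive term, whereas in our bound $\sigma$ multiplies a vanishing quantity. In a Bayesian context, \citet{chae21} discuss why the usual testing arguments may be unable to give sharp Wasserstein rates.

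\citet{kunkel} use the KDE as a reference estimator in place of complexity bounds for networks, as we also do. They show that overparameterized Flow Matching reproduces the KDE and attains \eqref{eq:rate} up to logarithms on Besov classes with $\alpha\le1$. An overparameterized VAE instead computes the nonparametric maximum likelihood estimator of \citet{kiefer}, whose Hellinger theory is developed in \citet{ghosal} and \citet{saha}. We use standard tools from that theory and the approximation scheme of \citet{kruijer} and \citet{shen}. We include their proofs in order to have constants that are uniform over our classes.

\paragraph{Outline}
Section~\ref{sec:vae} defines the model and establishes the comparison with the KDE, which holds for every data set. Section~\ref{sec:rate} gives an error bound for arbitrary VAEs. We apply it to overparameterized VAEs in Section~\ref{sec:over}, treat a learned noise level in Section~\ref{sec:adapt} and a single Gaussian layer in Section~\ref{sec:gauss}. The proofs are collected in Section~\ref{sec:proofs}.

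\subsection{Notation}
We assume $d\ge2$ and $n\ge3$, and identify distributions with their Lebesgue densities. The closed centered Euclidean ball of radius $R$ is $B_R$, and $\varphi=\varphi_1$. For a measure $\mu$ we write $\mu f=\int f\dd\mu$ and $\mu_h=\mu*\varphi_h$, with $\mu_0=\mu$. The empirical measure is $\hat P$, so that $\hat P_h$ is the Gaussian KDE with bandwidth $h$. Dyadic numbers are those of the form $2^{-j}$, $j\in\mathbb N_0$.

The Wasserstein distance of order $r$ is $\W_r$. The Hellinger distance is given by $\He^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $\|p-q\|_1\le2\He(p,q)$ and $\He^2\le\KL$. For $\alpha>0$ we set $m=\lceil\alpha\rceil-1$. The norm $\|u\|_{C^\alpha}$ is the maximum of the supremum norms of the derivatives of order at most $m$ and of the $(\alpha-m)$-H\"older constants of the derivatives of order $m$.

Constants $c,C>0$ depend only on $d$ and on the parameters $\alpha,\tau,\Lambda,M,\kappa$ introduced below. We write $a\lesssim b$ if $a\le Cb$, and
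\[
a\lessapprox b\quad\text{if}\quad a\le C(\log n)^C\,b .
\]

\section{Empirical variational autoencoders}\label{sec:vae}

A VAE is a tuple $V=(\pi,g,\sigma,e)$. The prior $\pi$ is a distribution on a standard Borel space $\mathcal Z$, the decoder $g\colon\mathcal Z\to\R^d$ is measurable, and $e$ is a Markov kernel from $\R^d$ to $\mathcal Z$. We write $\EL(V)$ for the ELBO \eqref{eq:elbo} and only consider VAEs with $\EL(V)>-\infty$. Put $e_i=e(\cdot|X_i)$ and let $\bar e=\frac1n\sum_ie_i$ be the \emph{aggregated posterior}. The generated distribution, and its counterpart with prior $\bar e$, are
\[
Q^V=(g_\#\pi)*\varphi_\sigma\qquad\text{and}\qquad\bar Q^V=(g_\#\bar e)*\varphi_\sigma .
\]

Let $\mathcal M_s$ be the set of all mixtures $G*\varphi_s$, where $G$ is a probability measure on $\R^d$, and define
\[
\ell(s)=\sup_{q\in\mathcal M_s}\hat P\log q .
\]
Since $\mathcal M_t\subset\mathcal M_s$ for $s\le t$, the function $\ell$ is nonincreasing. The next lemma is well known. Its second part is due to \citet{hoffman}.

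\begin{lemma}\label{lem:surgery}
Every VAE satisfies $\EL(V)\le\hat P\log Q^V$, with equality if each $e_i$ is the posterior of $Z$ given $X_i$. Replacing $\pi$ by $\bar e$ increases the ELBO by $\KL(\bar e\|\pi)$. In particular,
\begin{equation}\label{eq:surgery}
\KL(\bar e\,\|\,\pi)\le\ell(\sigma)-\EL(V).
\end{equation}
\end{lemma}

Let $\rho=\max_i|X_i|$. We call a VAE \emph{clipped} if $|g|\le\rho$. Composing a decoder with the projection onto $B_\rho$ cannot decrease the ELBO, so clipping does not affect the optimal value.

The value $\ell(\sigma)$ is what large VAEs of the usual type reach. We call a VAE \emph{hierarchical Gaussian} if $\mathcal Z=(\R^d)^J$ for some $J$, the prior is standard normal, and the encoder draws the layers successively as $z_{j}\sim\N(\mu_j(z_1,\dots,z_{j-1},x),I_d)$. The following lemma is a discrete form of the variational formula of \citet{boue}; see also \citet{tzen}.

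\begin{lemma}\label{lem:rich}
For every sample and every $\sigma>0$, the supremum of $\EL(V)$ over hierarchical Gaussian VAEs with noise level $\sigma$, in which $g$ and the $\mu_j$ are ReLU networks, equals $\ell(\sigma)$.
\end{lemma}

Our main tool bounds the distance to the KDE by the likelihood that can be gained at a smaller noise level.

\begin{theorem}\label{thm:kde}
Let $V$ be a VAE with noise level $\sigma$. Let $h>0$ and $s=(\sigma^{-2}+h^{-2})^{-1/2}$. Then, for every sample,
\begin{align}
\KL(\hat P_h\,\|\,Q^V_h)&\le\ell(s)-\EL(V),\label{eq:kdeKL}\\
\W_2^2(\hat P_h,\bar Q^V_h)&\le2(\sigma^2+h^2)\big(\ell(s)-\EL(V)\big).\label{eq:kdeW}
\end{align}
\end{theorem}

We use \eqref{eq:kdeKL} at scales below $\sigma$. At larger scales, \eqref{eq:kdeW} gives a Hellinger bound that decays like $\sigma/h$. The two cases combine as follows.

\begin{corollary}\label{cor:scale}
For every VAE $V$, every $h>0$ and $t=\min(h,\sigma)$,
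\[
h\,\He(\hat P_h,Q^V_h)\le2t\sqrt{\ell(t/2)-\EL(V)}+h\,\He(\bar e,\pi).
\]
\end{corollary}

\section{Rate of convergence}\label{sec:rate}

From now on $X_1,\dots,X_n$ are i.i.d.\ with distribution $P$ and density $p$. Estimators are assumed to be measurable in the sample.

\begin{assumption}\label{ass}
Fix $\tau\in(0,1]$, $\Lambda\ge1$ and $\alpha>0$. We use the following conditions.
\begin{enumerate}
\item[(A1)] $p(x)\le\Lambda\exp(-|x|^\tau)$ for all $x$.
\item[(A2)] $p=e^{-U+u}$, where $U\in C^2$, $\nabla^2U\succeq\Lambda^{-1}I_d$ and $|u|\le\Lambda$. Moreover, $p(x)\ge\exp(-\Lambda(1+|x|)^\Lambda)$.
\item[(A3)] $p$ is positive and $m$ times continuously differentiable, and $\int(|D^kp|/p)^{2\alpha/|k|}p\le\Lambda$ for $1\le|k|\le m$. There is a function $A$ with $\int A^2/p\le\Lambda$ such that
\[
|D^kp(x+y)-D^kp(x)|\le A(x)e^{\Lambda|y|^2}|y|^{\alpha-m}\qquad\text{for all }x,y\text{ and }|k|=m .
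\]
\end{enumerate}
\end{assumption}

Let $\mathcal P_1$ be the class of densities satisfying (A1), and $\mathcal P_2$ the class satisfying (A1) and (A2). The index is the order of the Wasserstein distance that we will bound. Let $\mathcal P_r^\alpha$ consist of the members of $\mathcal P_r$ that satisfy (A3). Conditions (A1) and (A3) are a uniform version of the local H\"older conditions of \citet{shen}. For $\Lambda$ large enough, both $\mathcal P^\alpha_1$ and $\mathcal P^\alpha_2$ contain
\[
\mathcal G^\alpha=\Big\{\varphi e^u:\ \|u\|_{C^\alpha}\le M,\ \int\varphi e^u=1\Big\},\qquad M>0 .
\]

It would not be enough to show that a VAE is close to a KDE without smoothing it first. For $d\ge3$, the Gaussian KDE misses the rate \eqref{eq:rate} whenever $\alpha>1$, by the familiar saturation of nonnegative kernels.

\begin{example}\label{ex:kde}
Let $P=\N(0,I_d)$. For $n$ large enough, $\inf_{\sigma\ge0}\E\,\W_1(P,\hat P_\sigma)\gtrsim n^{-2/(d+2)}$.
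\end{example}

The next theorem applies to every VAE, however it was trained. We measure the fit by the excess training loss
\[
\mathcal E(V)=\big(\hat P\log p-\EL(V)\big)_+ .
\]

\begin{theorem}\label{thm:decomp}
Let $r\in\{1,2\}$, $p\in\mathcal P_r$ and $\sigma\in[1/n,1]$. Every data-dependent clipped VAE $V$ with noise level $\sigma$ satisfies
\[
\E\,\W_r(P,Q^V)\lessapprox\sigma\,\E\sqrt{\mathcal E(V)}+\frac{\sigma^{1-d/2}}{\sqrt n}+\E\,\He(\bar e,\pi).
\]
\end{theorem}

The first term contains the approximation error, the error of the variational approximation and the optimization error. The second is the stochastic error, and it does not depend on the architecture. The third vanishes if the aggregated posterior is used as the prior.

\subsection{Rate of convergence of overparameterized VAEs}\label{sec:over}

By Lemma~\ref{lem:rich}, training a sufficiently large hierarchical Gaussian VAE to optimality brings the ELBO arbitrarily close to $\ell(\sigma)$. This is the only property of the training that we use.

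\begin{theorem}\label{thm:main}
Let $r\in\{1,2\}$, $\alpha>0$ and $\sigma=n^{-1/(2\alpha+d)}$. Let $V$ be a clipped VAE with noise level $\sigma$ such that $\EL(V)\ge\ell(\sigma)-1/n$. Then, for $n$ large enough,
\[
\sup_{p\in\mathcal P_r^\alpha}\E\,\W_r(P,Q^V)\lessapprox n^{-\frac{1+\alpha}{2\alpha+d}} .
\]
\end{theorem}

The lower bound of \citet{nilesweed} is stated on a cube. The standard construction behind it carries over to our classes, so the exponent in Theorem~\ref{thm:main} is optimal for both values of $r$.

\begin{lemma}\label{lem:lower}
For $\Lambda$ large enough, $\mathcal G^\alpha\subset\mathcal P_2^\alpha\subset\mathcal P_1^\alpha$. Every estimator $\hat Q$ satisfies $\sup_{p\in\mathcal G^\alpha}\E\,\W_1(P,\hat Q)\gtrsim n^{-\frac{1+\alpha}{2\alpha+d}}$.
\end{lemma}

\begin{remark}$ $
\begin{enumerate}
\item The distribution $Q^V$ does not depend on the encoder, which we may always replace by the exact posterior. Theorem~\ref{thm:main} therefore covers every clipped generator whose average log-likelihood is within $1/n$ of $\ell(\sigma)$. This includes the Kiefer--Wolfowitz estimator.
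\item The exact minimizer of the empirical Flow Matching objective with Gaussian latent distribution generates a Gaussian KDE \citep{kunkel}. By Example~\ref{ex:kde}, the overparameterized VAE is polynomially faster than this method on $\mathcal G^\alpha$ for all $\alpha>1$ and $d\ge3$, whichever deterministic bandwidth is used.
\end{enumerate}
\end{remark}

\subsection{VAEs with a learned noise level}\label{sec:adapt}

The noise level cannot be chosen by maximizing the ELBO alone, because $\ell(\sigma)\to\infty$ as $\sigma\to0$. We add the penalty
\[
\pen(\sigma)=\frac{(\log n)^\kappa}{n\sigma^d},\qquad\text{where }\kappa>\frac d\tau+d+1\text{ is fixed}.
\]
It involves neither $\alpha$ nor $\Lambda$, and it leaves the networks unrestricted.

\begin{theorem}\label{thm:adapt}
Let $V$ be a clipped VAE with data-dependent noise level $\hat\sigma\in[1/n,1]$ such that
\begin{equation}\label{eq:penmax}
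\EL(V)-\pen(\hat\sigma)\ge\sup_{s\in[1/n,1]}\big(\ell(s)-\pen(s)\big)-\frac1n .
\end{equation}
Then, for $r\in\{1,2\}$, every $\alpha>0$ and $n$ large enough,
\[
\sup_{p\in\mathcal P_r^\alpha}\E\,\W_r(P,Q^V)\lessapprox n^{-\frac{1+\alpha}{2\alpha+d}} .
\]
\end{theorem}

This does not follow from the bound of Theorem~\ref{thm:decomp}. The selected $\hat\sigma$ may be much larger than $n^{-1/(2\alpha+d)}$, and then the factor $\hat\sigma$ gains too little. The proof uses Corollary~\ref{cor:scale} also at the scales below $\hat\sigma$, where \eqref{eq:penmax} guarantees that little likelihood was left to be gained.

\subsection{VAEs with a single Gaussian layer}\label{sec:gauss}

An encoder with one Gaussian layer need not bring the ELBO within $1/n$ of $\ell(\sigma)$. Theorem~\ref{thm:decomp} tolerates a much larger gap, provided that the prior matches the aggregated posterior.

\begin{theorem}\label{thm:gauss}
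Let $\alpha\in(0,2]$ and $\sigma=n^{-1/(2\alpha+d)}$. Let $\mathcal V$ be a family of clipped VAEs with noise level $\sigma$ that is closed under replacing $\pi$ by $\bar e$. Assume that, for all $\mu_1,\dots,\mu_n\in\R^d$, it contains a VAE with $\mathcal Z=\R^d$, $e_i=\N(\mu_i,\sigma^2I_d)$ and the projection onto $B_\rho$ as its decoder. If $V\in\mathcal V$ satisfies $\EL(V)\ge\sup_{\mathcal V}\EL-1/n$, then, for $n$ large enough,
\[
\sup_{p\in\mathcal G^\alpha}\E\,\W_2(P,Q^V)\lessapprox n^{-\frac{1+\alpha}{2\alpha+d}} .
\]
\end{theorem}

An example of such a family is given by diagonal Gaussian encoders, arbitrary clipped decoders and priors that are mixtures of $n$ diagonal Gaussians, as in \citet{tomczak} with $n$ pseudo-inputs.

Several questions remain. We do not treat a single Gaussian layer when the prior is fixed or when $\alpha>2$. Our targets have a Lebesgue density, so smooth distributions on manifolds are not covered. The decoder noise is part of the generated sample, although it is often dropped in practice. Finally, we have not optimized the logarithmic factors, and we do not study whether gradient methods reach the required value of the ELBO.

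\section{Proofs}\label{sec:proofs}

We use the chain rule and the data processing inequality for $\KL$, as well as the joint convexity of $\KL$ and of $\W_2^2$. We also need the following transport inequality. Suppose that $\gamma$ has a density proportional to $e^{-U+u}$, where $\nabla^2U\succeq t^{-2}I_d$ and $|u|\le\lambda$. Then, for every probability measure $\nu$,
\begin{equation}\label{eq:T2}
\W_2^2(\nu,\gamma)\le2e^{2\lambda}t^2\,\KL(\nu\|\gamma).
\end{equation}
For Gaussian $\gamma$ and $\lambda=0$ this is the theorem of \citet{talagrand}. In general, $\gamma$ satisfies a logarithmic Sobolev inequality by \citet{bakry} and \citet{holley}, and this implies \eqref{eq:T2} by \citet{otto} and \citet{bobkov}.

\subsection{Proofs of Section~\ref{sec:vae}}

\begin{proof}[Proof of Lemma~\ref{lem:surgery}]
Let $\pi(\mathrm dz|x)=\varphi_\sigma(x-g(z))\pi(\mathrm dz)/Q^V(x)$. The $i$-th summand of \eqref{eq:elbo} equals $\log Q^V(X_i)-\KL(e_i\|\pi(\cdot|X_i))$, which gives the first claim. The second follows from
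\[
\frac1n\sum_i\KL(e_i\|\pi)=\frac1n\sum_i\KL(e_i\|\bar e)+\KL(\bar e\|\pi).
\]
By the first claim, the VAE with prior $\bar e$ has ELBO at most $\hat P\log\bar Q^V\le\ell(\sigma)$. This is \eqref{eq:surgery}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rich}]
In the definition of $\ell(\sigma)$ we may restrict $G$ to $B_\rho$, by projection. Each such $G$ is the image of $\N(0,I_d)$ under a measurable map into $B_\rho$. Mollifying this map, we obtain a bounded $g$ with bounded derivatives of all orders such that $q=(g_\#\N(0,I_d))*\varphi_\sigma$ has $\hat P\log q$ as close to $\ell(\sigma)$ as we wish.

Fix $i$, and for $t\in[0,1]$ put
\[
v(t,y)=\log\E\,\varphi_\sigma\big(X_i-g(y+\sqrt{1-t}\,\xi)\big),
\]
where the expectation is over $\xi$. This function has bounded derivatives of all orders. It satisfies $v(0,0)=\log q(X_i)$ and $\partial_tv+\frac12\Delta v+\frac12|\nabla v|^2=0$. Let $S_j=J^{-1/2}(z_1+\dots+z_j)$. We use the decoder $g(S_J)$ and the encoder means $\mu_{j+1}=J^{-1/2}\nabla v(j/J,S_j)$. Under $e_i$ and given $z_1,\dots,z_j$, Taylor's formula shows that $v(\frac{j+1}J,S_{j+1})-v(\frac jJ,S_j)$ has mean
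\[
\frac1J\Big(\partial_tv+|\nabla v|^2+\frac12\Delta v\Big)\Big(\frac jJ,S_j\Big)+O(J^{-3/2})=\frac12|\mu_{j+1}|^2+O(J^{-3/2}),
\]
with constants independent of $J$. We sum over $j$ and use $\KL(e_i\|\pi)=\frac12\sum_j\E|\mu_j|^2$. This shows that the $i$-th summand of the ELBO is $\log q(X_i)+O(J^{-1/2})$.

For fixed $J$, the decoder and the means are bounded and continuous. They are therefore locally uniform limits of uniformly bounded ReLU networks. Writing $z_j=\mu_j+\xi_j$, we see by dominated convergence that the ELBO converges along such a sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kde}]
Put $t^2=\sigma^2+h^2$. We define a VAE $V'$ with latent space $\mathcal Z\times\R^d$ and noise level $s$ by
\begin{gather*}
\pi'(\mathrm dz,\mathrm dy)=\pi(\mathrm dz)\,\varphi_t(y-g(z))\dd y,\qquad
e_i'(\mathrm dz,\mathrm dy)=e_i(\mathrm dz)\,\varphi_h(y-X_i)\dd y,\\
g'(z,y)=s^2\Big(\frac{g(z)}{\sigma^2}+\frac y{h^2}\Big).
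\end{gather*}
Bayes' formula for normal distributions states that
\[
\varphi_\sigma(x-g(z))\,\varphi_h(y-x)=\varphi_t(y-g(z))\,\varphi_s(x-g'(z,y)).
\]
Since $\EL(V)>-\infty$, the decoder $g$ is square integrable under each $e_i$, and all integrals below are finite. By the chain rule and the last identity,
\begin{align*}
\int\log\varphi_s(X_i-g')\dd e_i'-\KL(e_i'\|\pi')
&=\int\log\frac{\varphi_s(X_i-g'(z,y))\,\varphi_t(y-g(z))}{\varphi_h(y-X_i)}\dd e_i'-\KL(e_i\|\pi)\\
&=\int\log\varphi_\sigma(X_i-g)\dd e_i-\KL(e_i\|\pi).
\end{align*}
Hence $\EL(V')=\EL(V)$. Applying \eqref{eq:surgery} to $V'$ yields
\begin{equation}\label{eq:joint}
\KL(\bar e'\,\|\,\pi')\le\ell(s)-\EL(V).
\end{equation}
The $y$-marginal of $\bar e'$ is $\hat P_h$, and that of $\pi'$ is $Q^V_h$. Thus \eqref{eq:kdeKL} follows by data processing.

The $z$-marginal of $\bar e'$ is $\bar e$. Let $\nu_z$ be the conditional law of $y$ given $z$ under $\bar e'$, and let $\gamma_z=\N(g(z),t^2I_d)$. Then $\hat P_h=\int\nu_z\,\bar e(\mathrm dz)$ and $\bar Q^V_h=\int\gamma_z\,\bar e(\mathrm dz)$. By convexity, \eqref{eq:T2} and the chain rule,
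\[
\W_2^2(\hat P_h,\bar Q^V_h)\le\int\W_2^2(\nu_z,\gamma_z)\,\bar e(\mathrm dz)\le2t^2\int\KL(\nu_z\|\gamma_z)\,\bar e(\mathrm dz)\le2t^2\KL(\bar e'\|\pi').
\]
Together with \eqref{eq:joint}, this proves \eqref{eq:kdeW}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scale}]
Let $D=\ell(t/2)-\EL(V)$. In Theorem~\ref{thm:kde} we always have $s\ge t/\sqrt2$. If $h\le\sqrt2\sigma$, then $h\le2t$, and \eqref{eq:kdeKL} gives $\He^2(\hat P_h,Q^V_h)\le D$. This proves the claim in that case.

Now let $h>\sqrt2\sigma$, so that $t=\sigma$. Integrating $\KL(\N(x,a^2I_d)\|\N(y,a^2I_d))=|x-y|^2/(2a^2)$ against an optimal coupling shows that $\KL(\mu_a\|\nu_a)\le\W_2^2(\mu,\nu)/(2a^2)$ for all $\mu,\nu$. We take $a^2=h^2-\sigma^2\ge h^2/2$ and apply \eqref{eq:kdeW} with bandwidth $\sigma$. This gives
\[
\He^2(\hat P_h,\bar Q^V_h)\le h^{-2}\,\W_2^2(\hat P_\sigma,\bar Q^V_\sigma)\le4\sigma^2h^{-2}D .
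\]
Finally, $\He(\bar Q_h^V,Q_h^V)\le\He(\bar e,\pi)$ by data processing.
\end{proof}

\subsection{Proofs of Section~\ref{sec:rate}}

Set $R=(4\log n)^{1/\tau}$. By (A1), $\int_{|x|>R}(1+|x|^2)p\lesssim n^{-2}$. Consequently $\mathbb P(\rho>R)\lesssim1/n$ and $\E\rho^2\lessapprox1$. A clipped VAE with noise level at most one has $\W_2(P,Q^V)\lesssim1+\rho$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bad}
\E\big[\W_2(P,Q^V)\mathbf 1_F\big]\lessapprox n^{-1/2}\qquad\text{for every event $F$ with }\mathbb P(F)\lesssim1/n .
\end{equation}
All our bounds are at least of order $n^{-1/2}$, so such events can be discarded.

We need four lemmas, which are proved in Section~\ref{sec:aux}. The first two bound the likelihood of Gaussian mixtures from above and from below.

\begin{lemma}\label{lem:upper}
Assume (A1). There are a number $K\lesssim(\log n)^{d/\tau+d+1}$ and an event $\Omega\subset\{\rho\le R\}$ with $\mathbb P(\Omega^c)\lesssim1/n$ on which
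\[
\He^2(p,q)+\hat P\log\frac qp\le\frac K{ns^d}\qquad\text{for all }s\in[\tfrac1{2n},1]\text{ and }q\in\mathcal M_s .
\]
\end{lemma}

\begin{lemma}\label{lem:approx}
Assume (A1) and (A3), and fix $0<h\le(4\Lambda)^{-1/2}$. With probability at least $1-C/n$,
\[
\hat P\log p-\ell(h)\lessapprox h^{2\alpha}+1/n .
\]
\end{lemma}

The third lemma controls the fluctuations of the KDE, and the fourth removes the smoothing. We write $\sum_{h\ge a}$ for the sum over all dyadic $h\in[a,1]$. For $a\ge1/n$ it has $O(\log n)$ terms.

\begin{lemma}\label{lem:var}
Assume (A1), and let $T(a)=\sum_{h\ge a}h\,\He(\hat P_h,P_h)$. Then $\E\,T(a)\lessapprox a^{1-d/2}/\sqrt n$ for $a\in[1/n,1]$.
\end{lemma}

\begin{lemma}\label{lem:desmooth}
Let $r\in\{1,2\}$ and $p\in\mathcal P_r$. Let $Q=G*\varphi_\sigma$ with $G(B_R)=1$ and $\sigma\in[1/n,1]$. For every dyadic $a$,
\[
\W_r(P,Q)\lessapprox a\,\He(P,Q)+\sum_{h\ge a}h\,\He(P_h,Q_h)+n^{-1/2}.
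\]
\end{lemma}

We combine the last lemma with the triangle inequality. On $\Omega$, every clipped VAE with noise level in $[1/n,1]$ satisfies, for every dyadic $a$,
\begin{equation}\label{eq:master}
\W_r(P,Q^V)\lessapprox a\,\He(P,Q^V)+\sum_{h\ge a}h\,\He(\hat P_h,Q^V_h)+T(a)+n^{-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
We work on $\Omega$. Since $Q^V\in\mathcal M_\sigma$ and $\EL(V)\le\hat P\log Q^V$, Lemma~\ref{lem:upper} gives
\[
\He^2(P,Q^V)\le\mathcal E(V)+\frac K{n\sigma^d}.
\]
With $s=\sigma/2$, the same lemma gives $\ell(\sigma/2)\le\hat P\log p+2^dK/(n\sigma^d)$, and hence
\[
\ell(\sigma/2)-\EL(V)\le\mathcal E(V)+\frac{2^dK}{n\sigma^d}.
\]
Let $a$ be the dyadic number in $[\sigma,2\sigma)$. For $h\ge a$, Corollary~\ref{cor:scale} applies with $t=\sigma$. Inserting the two bounds into \eqref{eq:master}, we obtain on $\Omega$
\begin{equation}\label{eq:path}
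\W_r(P,Q^V)\lessapprox\sigma\sqrt{\mathcal E(V)}+\frac{\sigma^{1-d/2}}{\sqrt n}+\He(\bar e,\pi)+T(a).
\end{equation}
The claim follows from Lemma~\ref{lem:var} and \eqref{eq:bad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:surgery}, $\He^2(\bar e,\pi)\le1/n$. On the event of Lemma~\ref{lem:approx} with $h=\sigma$, we have $\mathcal E(V)\lessapprox\sigma^{2\alpha}$. We insert both bounds into \eqref{eq:path} and use Lemma~\ref{lem:var} and \eqref{eq:bad}. This gives
\[
\E\,\W_r(P,Q^V)\lessapprox\sigma^{1+\alpha}+\sigma^{1-d/2}/\sqrt n=2n^{-\frac{1+\alpha}{2\alpha+d}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Let $a$ be the smallest dyadic number with $a\ge n^{-1/(2\alpha+d)}$, so that $a^{2\alpha}\lesssim1/(na^d)$. Take $n$ so large that $2K\le(\log n)^\kappa$. We work on the intersection of $\Omega$ with the event of Lemma~\ref{lem:approx} for $h=a$.

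\emph{The finest scale.} By Lemma~\ref{lem:upper},
$\He^2(P,Q^V)\le\hat P\log p-\EL(V)+\frac12\pen(\hat\sigma)$. Using \eqref{eq:penmax} with $s=a$, we get
\[
\He^2(P,Q^V)+\tfrac12\pen(\hat\sigma)\le\hat P\log p-\ell(a)+\pen(a)+\frac1n\lessapprox\frac1{na^d}.
\]
Therefore
\begin{equation}\label{eq:fine}
a\,\He(P,Q^V)\lessapprox\frac{a^{1-d/2}}{\sqrt n}\qquad\text{and}\qquad a\lessapprox\hat\sigma .
\end{equation}

\emph{The other scales.} Condition \eqref{eq:penmax} implies $\ell(s)-\EL(V)\le\pen(s)+1/n$ for all $s\in[1/n,1]$. With $s=\hat\sigma$ it also implies $\ell(\hat\sigma)-\EL(V)\le1/n$, so that $\He^2(\bar e,\pi)\le1/n$ by \eqref{eq:surgery}.

Let $h\in[a,1]$ and $t=\min(h,\hat\sigma)$. By \eqref{eq:fine} we have $a\lessapprox t$. In particular, $t/2\ge1/n$ for large $n$. Corollary~\ref{cor:scale} now gives
\[
h\,\He(\hat P_h,Q^V_h)\le2t\sqrt{\pen(t/2)+1/n}+n^{-1/2}\lessapprox\frac{t^{1-d/2}}{\sqrt n}\lessapprox\frac{a^{1-d/2}}{\sqrt n},
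\]
where we used $d\ge2$. We insert this and \eqref{eq:fine} into \eqref{eq:master}, and conclude with Lemma~\ref{lem:var} and \eqref{eq:bad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
The closure property of $\mathcal V$ and Lemma~\ref{lem:surgery} give $\He^2(\bar e,\pi)\le1/n$. In view of Theorem~\ref{thm:decomp}, it remains to prove $\E\,\mathcal E(V)\lesssim\sigma^{2\alpha}$.

Write $p=\varphi e^u$. Put $b(x)=-x$ if $\alpha\le1$, and $b(x)=-x+\nabla u(x)$ if $\alpha>1$. Then $|b(x)|\lesssim1+|x|$ and
\begin{equation}\label{eq:taylor}
|\log p(z)-\log p(x)-b(x)^\top(z-x)|\lesssim|z-x|^2+|z-x|^\alpha .
\end{equation}
Let $V^\circ$ have prior $P$, the identity as decoder, and encoder $e^\circ(\cdot|x)=\N(x+\sigma^2b(x),\sigma^2I_d)$. Clipping its decoder and replacing its prior by the aggregated posterior produces a member of $\mathcal V$. Neither step decreases the ELBO, so $\EL(V)\ge\EL(V^\circ)-1/n$.

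Let $X\sim P$ and $Z=X+\sigma^2b(X)+\sigma\xi$, and define
\[
\zeta=\log\frac{p(X)\,e^\circ(Z|X)}{p(Z)\,\varphi_\sigma(X-Z)}=\log p(X)-\log p(Z)+b(X)^\top(Z-X)-\frac{\sigma^2}2|b(X)|^2 .
\]
Then $\hat P\log p-\EL(V^\circ)$ is the average of $n$ independent copies of $\E[\zeta|X]$. By \eqref{eq:taylor} and $\alpha\le2$, we have $|\zeta|\lesssim\sigma^\alpha(1+|X|^2+|\xi|^2)$. Since $p\lesssim\varphi$, it follows that $\E[\zeta^2e^{|\zeta|}]\lesssim\sigma^{2\alpha}$ for $n$ large enough. The first expression for $\zeta$ shows that $\E e^{-\zeta}=1$. Hence
\[
0\le\E\zeta=\E[e^{-\zeta}-1+\zeta]\le\E[\zeta^2e^{|\zeta|}]\lesssim\sigma^{2\alpha}.
\]
We conclude that $\E\,\mathcal E(V)\le\E\zeta+(\E\zeta^2/n)^{1/2}+1/n\lesssim\sigma^{2\alpha}$.
\end{proof}

For the two lower bounds, fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$, $|\psi|\le1$ and $|\nabla\psi|\le1$. For $h=1/N$ with $N\in\mathbb N$, and for $k\in\{0,\dots,N-1\}^d$, let $\psi_k(x)=\psi(x/h-k)$. The function $h\sum_k\varepsilon_k\psi_k$ is $1$-Lipschitz whenever $|\varepsilon_k|\le1$ for all $k$.

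\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $p=\varphi e^u\in\mathcal G^\alpha$. Conditions (A1) and (A2) clearly hold for large $\Lambda$. For $|k|\le m$, the derivative $D^kp$ is a finite sum of products of $\varphi$, a polynomial and a bounded $(\alpha-m)$-H\"older function. This gives the moment conditions in (A3). A polynomial times $\varphi$ is $O(e^{-2|x|^2/5})$, and so is its gradient. Since $|x+y|^2\ge\frac56|x|^2-5|y|^2$, the H\"older condition holds with $A(x)=Ce^{-|x|^2/3}$, and $A^2/p$ is integrable.

Let $N=\lceil n^{1/(2\alpha+d)}\rceil$ and $p_\omega=\varphi+ch^\alpha\sum_k\omega_k\psi_k$ for $\omega\in\{-1,1\}^{N^d}$. For small $c$ these densities belong to $\mathcal G^\alpha$. Testing with $\varepsilon_k=(\omega_k-\omega_k')/2$ shows that
\[
\W_1(p_\omega,p_{\omega'})\ge\delta\cdot\#\{k:\omega_k\ne\omega_k'\},\qquad\delta=2c\|\psi\|_2^2h^{1+\alpha+d}.
\]
If $\omega$ and $\omega'$ differ in one coordinate, then $\KL(p_\omega\|p_{\omega'})\le\int(p_\omega-p_{\omega'})^2/p_{\omega'}\lesssim c^2/n$. For small $c$, the laws of the two samples are thus within $1/2$ in total variation. Under these two conditions, Assouad's lemma \citep[Chapter~2]{tsybakov} bounds the minimax risk from below by $\delta N^d/8\gtrsim h^{1+\alpha}$.
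\end{proof}

\begin{proof}[Proof of Example~\ref{ex:kde}]
Let $N=\lceil n^{1/(d+2)}\rceil$ and let $c$ be small. If $\sigma\ge ch$, the test function $|x|$ gives $\E\,\W_1(P,\hat P_\sigma)\ge(\sqrt{1+\sigma^2}-1)\E|\xi|\gtrsim h^2$.

Let $\sigma<ch$ and $\tilde\psi_k=\psi_k*\varphi_\sigma$, with $\tilde\psi_k=\psi_k$ if $\sigma=0$. Then $\|\tilde\psi_k-\psi_k\|_\infty\le c\sqrt d$, $\|\tilde\psi_k\|_\infty\le1$ and $\|\tilde\psi_k\|_1\le h^d$. For large $n$, the variance of $\tilde\psi_k(X_1)$ is therefore of exact order $h^d$, and its fourth moment is $O(h^d)$. Let $Y_k=(\hat P-P)\tilde\psi_k$. Since $nh^d\gtrsim1$, we have $\E Y_k^4\lesssim(\E Y_k^2)^2$, and H\"older's inequality gives $\E|Y_k|\gtrsim(h^d/n)^{1/2}$. As $Y_k$ is centered, $\E|Y_k+y|\ge\max(|y|,\E|Y_k|-|y|)\ge\frac12\E|Y_k|$ for every constant $y$. Hence
\[
\E\,\W_1(P,\hat P_\sigma)\ge h\sum_k\E|(\hat P_\sigma-P)\psi_k|\gtrsim\frac{h^{1-d/2}}{\sqrt n}\gtrsim h^2 .\qedhere
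\]
\end{proof}

\subsection{Auxiliary results}\label{sec:aux}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
This is the bracketing argument of \citet{wong}, with an entropy bound of the type given in \citet{ghosal}. Fix a dyadic $s\ge1/(4n)$.

Fourier inversion gives $\|D^k\varphi_s\|_\infty\le k!\,s^{-d-|k|}$. Each $q\in\mathcal M_s$ is entire. Its Taylor coefficients at any point $x_0$, in the variable $(x-x_0)/s$, are therefore bounded by $s^{-d}$. On the cube of side $s$ centered at $x_0$, the terms with $\max_jk_j\ge N$ contribute at most $d\,2^{d-N}s^{-d}$.

Cover $B_R$ by $O((R/s)^d)$ such cubes and take $N=\lceil C\log n\rceil$. On each cube, round the remaining $N^d$ coefficients to multiples of $n^{-C}$. After adding a small constant, we obtain a family $\mathcal F_s$ of nonnegative functions, set to zero outside $B_R$, with
\[
\log|\mathcal F_s|\lesssim(R/s)^d(\log n)^{d+1},
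\]
such that each $q\in\mathcal M_s$ has some $f\in\mathcal F_s$ with $q\le f$ on $B_R$ and $\int_{B_R}(f-q)\le n^{-2}$. For such a pair,
\[
\int\sqrt{pf}\le\int\sqrt{pq}+\frac1n=1-\frac12\He^2(p,q)+\frac1n .
\]

For fixed $f$, we have $\E\prod_i\sqrt{f(X_i)/p(X_i)}\le\exp(n(\int\sqrt{pf}-1))$. By Markov's inequality and a union bound, with probability at least $1-n^{-2}$,
\[
\hat P\log\frac fp\le2\Big(\int\sqrt{pf}-1\Big)+\frac{2\log|\mathcal F_s|+4\log n}n\qquad\text{for all }f\in\mathcal F_s .
\]
If $\rho\le R$, then $\hat P\log q\le\hat P\log f$, and the claim follows for this $s$. A union bound covers all dyadic $s\ge1/(4n)$. Since the sets $\mathcal M_s$ are nested, the other values of $s$ only cost a factor $2^d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
\emph{Approximation in Hellinger distance.} We follow \citet{shen}. Write $e^{-|t|^2/2}=\sum_kc_kt^k$ and put
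\[
f=\sum_{|k|\le m}c_kh^{|k|}D^kp .
\]
By (A3) and Taylor's formula,
\[
D^kp(x+h\xi)=\sum_{|j|\le m-|k|}\frac{h^{|j|}\xi^j}{j!}D^{k+j}p(x)+O\big(A(x)e^{\Lambda h^2|\xi|^2}(h|\xi|)^{\alpha-|k|}\big).
\]
We take the expectation over $\xi$, using $\Lambda h^2\le1/4$. Because $\sum_jt^j\,\E\xi^j/j!=e^{|t|^2/2}$, all derivatives of positive order cancel in $f*\varphi_h$. Thus $f*\varphi_h=p+\varepsilon$ with $|\varepsilon|\lesssim h^\alpha A$.

Let $w=\max_{1\le|k|\le m}(|D^kp|/p)^{1/|k|}$, with $w=0$ if $m=0$. Then $|f-p|\lesssim p\sum_{j=1}^m(hw)^j$. Hence $f\ge0$ where $hw\le c$, and $f_-\lesssim p\,(hw)^{2\alpha}$ everywhere. By (A3), $\int f_-\lesssim h^{2\alpha}$.

The function $\tilde q=f_+*\varphi_h$ satisfies $|\tilde q-(p+\varepsilon)_+|\le f_-*\varphi_h$. Therefore
\[
\|\sqrt{\tilde q}-\sqrt p\|_2\le\Big(\int f_-\Big)^{1/2}+\Big(\int\frac{\varepsilon^2}p\Big)^{1/2}\lesssim h^\alpha .
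\]
Normalizing $\tilde q$ at most doubles this distance. We mix the normalized density with $\N(0,(R^2+h^2)I_d)$, giving the latter the weight $1/n$. The result is some $q\in\mathcal M_h$ with
\[
\He^2(p,q)\lesssim h^{2\alpha}+1/n\qquad\text{and}\qquad p/q\le n^{C_0}\text{ on }B_R,
\]
for a constant $C_0\ge2$.

\emph{From Hellinger distance to likelihood.} Let $\beta=1/(C_0\log n)\le1/2$. For $y\ge n^{-C_0/2}$,
\[
y^{-2\beta}\le1+2\beta(1-y)+8(1-y)^2 .
\]
For $y\ge1/2$ this is Taylor's formula, since the second derivative of the left side is at most $16$. For $y<1/2$, the left side is at most $\exp(1)$ and the right side is at least $3$. The right side is positive for all $y$. With $y=\sqrt{q/p}$ we thus get
\[
\E\big[(p/q)^\beta(X_1)\mathbf 1_{B_R}(X_1)\big]\le1+9\He^2(p,q).
\]
We apply Markov's inequality to the product over the sample. With probability at least $1-1/n-\mathbb P(\rho>R)$,
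\[
\hat P\log\frac pq\le\frac1\beta\Big(9\He^2(p,q)+\frac{\log n}n\Big).
\]
Since $\ell(h)\ge\hat P\log q$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Let $h\le1$. Choose $R'=R+C\sqrt{\log n}$ such that $P_h(B_{R'}^c)\lesssim1/n$. The variance of $\hat P_h(y)$ is at most $n^{-1}\E\varphi_h^2(y-X_1)\le P_h(y)/(nh^d)$. We use $(\sqrt v-\sqrt w)^2\le(v-w)^2/w$ inside $B_{R'}$, and $(\sqrt v-\sqrt w)^2\le v+w$ outside. This gives
\[
\E\,\He^2(\hat P_h,P_h)\le\frac{\operatorname{vol}(B_{R'})}{nh^d}+2P_h(B_{R'}^c)\lessapprox\frac1{nh^d}.
\]
Since $d\ge2$, each of the $O(\log n)$ terms of $T(a)$ has expectation $\lessapprox a^{1-d/2}/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:desmooth}]
\emph{The case $r=1$.} A $1$-Lipschitz function $f$ satisfies $\|f-f*\varphi_t\|_\infty\le t\sqrt d$. By Kantorovich--Rubinstein duality,
\[
\W_1(\mu,\nu)\le\W_1(\mu_t,\nu_t)+2t\sqrt d\,\He(\mu,\nu).
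\]
We apply this first to $(P,Q)$ with $t=a$, and then to $(P_h,Q_h)$ with $t=\sqrt3h$ for $h=a,2a,\dots,1/2$. The remaining term is
\[
\W_1(P_1,Q_1)\le\int|x|\,|P_1-Q_1|\le\He(P_1,Q_1)\Big(2\int|x|^2(P_1+Q_1)\Big)^{1/2}\lessapprox\He(P_1,Q_1).
\]

\emph{The case $r=2$.} We interpolate between $Q$ and $P$ using the posteriors of $P$ under Gaussian noise, as in stochastic localization \citep{eldan}. Let $P^{h,y}$ be the law of $X\sim P$ given $X+h\xi=y$, and let $P^{0,y}=\delta_y$. Define
\[
Q^{(h)}=\int P^{h,y}\,Q_h(\mathrm dy),\qquad\text{so that }Q^{(0)}=Q .
\]
We claim that
\begin{equation}\label{eq:step}
\W_2^2(Q^{(h)},Q^{(t)})\le2e^{2\Lambda}t^2\,\KL(Q_h\|P_h)\qquad\text{for }0\le h<t .
\end{equation}
Draw $Y\sim Q_h$. Given $Y$, draw $X\sim P^{h,Y}$ and, independently, $Y'\sim\N(Y,(t^2-h^2)I_d)$. Let $\Gamma_Q$ be the law of $(X,Y')$. Its marginals are $Q^{(h)}$ and $Q_t$. Let $\Gamma_P$ be the law obtained in the same way from $Y\sim P_h$.

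Under $\Gamma_P$, the law of $X$ given $Y'=y$ is $P^{t,y}$. Let $\nu_y$ be the corresponding conditional law under $\Gamma_Q$. By the chain rule and data processing,
\[
\int\KL(\nu_y\|P^{t,y})\,Q_t(\mathrm dy)\le\KL(\Gamma_Q\|\Gamma_P)\le\KL(Q_h\|P_h).
\]
By (A2), the density of $P^{t,y}$ is proportional to $\exp(-U(x)-|x-y|^2/(2t^2)+u(x))$. So \eqref{eq:T2} applies to it with $\lambda=\Lambda$, and \eqref{eq:step} follows by convexity of $\W_2^2$.

Applying \eqref{eq:T2} to $P$ itself, together with data processing, gives $\W_2^2(Q^{(1)},P)\lesssim\KL(Q_1\|P_1)$. The triangle inequality along $Q^{(0)},Q^{(a)},Q^{(2a)},\dots,Q^{(1)},P$ now yields
\begin{equation}\label{eq:chain}
\W_2(P,Q)\lesssim a\sqrt{\KL(Q\|P)}+\sum_{h\ge a}h\sqrt{\KL(Q_h\|P_h)} .
\end{equation}

It remains to pass to the Hellinger distance. Let $h\in[0,1]$. We have $Q_h\le n^d$ because $\sigma\ge1/n$, and $P_h(x)\ge\exp(-C(1+|x|)^\Lambda)$ by (A2). Hence
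\[
\log_+\frac{Q_h(x)}{P_h(x)}\le\chi(x):=d\log n+C(1+|x|)^\Lambda .
\]
The elementary inequality $v\log v-v+1\lesssim(1+\log_+v)(\sqrt v-1)^2$ gives, for every $R'>0$,
\[
\KL(Q_h\|P_h)\lesssim\Big(1+\sup_{B_{R'}}\chi\Big)\He^2(P_h,Q_h)+\int_{B_{R'}^c}\chi\dd Q_h .
\]
Now $Q_h$ is the law of $\theta+\sqrt{\sigma^2+h^2}\,\xi$ with $|\theta|\le R$ and $\sigma^2+h^2\le2$. For $R'=R+C\sqrt{\log n}$ with $C$ large, the last integral is therefore $O(1/n)$, while $\sup_{B_{R'}}\chi\lessapprox1$. Thus $\KL(Q_h\|P_h)\lessapprox\He^2(P_h,Q_h)+1/n$. Inserting this into \eqref{eq:chain} completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Bakry and \'Emery(1985)]{bakry} D. Bakry and M. \'Emery. Diffusions hypercontractives. \emph{S\'eminaire de Probabilit\'es XIX}, 1985.
\bibitem[Bobkov et al.(2001)]{bobkov} S. Bobkov, I. Gentil and M. Ledoux. Hypercontractivity of Hamilton--Jacobi equations. \emph{J. Math. Pures Appl.} 80, 2001.
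\bibitem[Bou\'e and Dupuis(1998)]{boue} M. Bou\'e and P. Dupuis. A variational representation for certain functionals of Brownian motion. \emph{Ann. Probab.} 26, 1998.
\bibitem[Chae(2022)]{chae22} M. Chae. Rates of convergence for nonparametric estimation of singular distributions using generative adversarial networks. arXiv preprint, 2022.
\bibitem[Chae et al.(2021)]{chae21} M. Chae, P. De Blasi and S. G. Walker. Posterior asymptotics in Wasserstein metrics on the real line. \emph{Electron. J. Stat.} 15, 2021.
\bibitem[Chae et al.(2023)]{chae23} M. Chae, D. Kim, Y. Kim and L. Lin. A likelihood approach to nonparametric estimation of a singular distribution using deep generative models. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem[Eldan(2013)]{eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.
\bibitem[Ghosal and van der Vaart(2001)]{ghosal} S. Ghosal and A. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} 29, 2001.
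\bibitem[Hoffman and Johnson(2016)]{hoffman} M. Hoffman and M. Johnson. ELBO surgery: yet another way to carve up the variational evidence lower bound. \emph{NIPS Workshop on Advances in Approximate Bayesian Inference}, 2016.
\bibitem[Holley and Stroock(1987)]{holley} R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Stat. Phys.} 46, 1987.
\bibitem[Kiefer and Wolfowitz(1956)]{kiefer} J. Kiefer and J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.} 27, 1956.
\bibitem[Kingma and Welling(2014)]{kingma} D. Kingma and M. Welling. Auto-encoding variational Bayes. \emph{ICLR}, 2014.
\bibitem[Kruijer et al.(2010)]{kruijer} W. Kruijer, J. Rousseau and A. van der Vaart. Adaptive Bayesian density estimation with location-scale mixtures. \emph{Electron. J. Stat.} 4, 2010.
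\bibitem[Kunkel and Trabs(2025)]{kunkel} L. Kunkel and M. Trabs. On the minimax optimality of Flow Matching through the connection to kernel density estimation. arXiv:2504.13336, 2025.
\bibitem[Kwon and Chae(2024)]{kwon} H. K. Kwon and M. Chae. Minimax optimal density estimation using a shallow generative model with a one-dimensional latent variable. \emph{AISTATS}, 2024.
\bibitem[Liang(2021)]{liang} T. Liang. How well generative adversarial networks learn distributions. \emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem[Martinez et al.(2026)]{martinez} R. Martinez, R. Tang and L. Lin. A deep generative approach to stratified learning. arXiv:2604.10650, 2026.
\bibitem[Mbacke et al.(2023)]{mbacke} S. D. Mbacke, F. Clerc and P. Germain. Statistical guarantees for variational autoencoders using PAC-Bayesian theory. \emph{NeurIPS}, 2023.
\bibitem[Niles-Weed and Berthet(2022)]{nilesweed} J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. \emph{Ann. Statist.} 50, 2022.
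\bibitem[Oko et al.(2023)]{oko} K. Oko, S. Akiyama and T. Suzuki. Diffusion models are minimax optimal distribution estimators. \emph{ICML}, 2023.
\bibitem[Otto and Villani(2000)]{otto} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.
\bibitem[Rezende et al.(2014)]{rezende} D. Rezende, S. Mohamed and D. Wierstra. Stochastic backpropagation and approximate inference in deep generative models. \emph{ICML}, 2014.
\bibitem[Saha and Guntuboyina(2020)]{saha} S. Saha and A. Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. \emph{Ann. Statist.} 48, 2020.
\bibitem[Shen et al.(2013)]{shen} W. Shen, S. Tokdar and S. Ghosal. Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. \emph{Biometrika} 100, 2013.
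\bibitem[St\'ephanovitch et al.(2024)]{stephanovitch} A. St\'ephanovitch, E. Aamari and C. Levrard. Wasserstein generative adversarial networks are minimax optimal distribution estimators. \emph{Ann. Statist.} 52, 2024.
\bibitem[Talagrand(1996)]{talagrand} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem[Tang and Yang(2021)]{tang} R. Tang and Y. Yang. On empirical Bayes variational autoencoder: an excess risk bound. \emph{COLT}, 2021.
\bibitem[Tomczak and Welling(2018)]{tomczak} J. Tomczak and M. Welling. VAE with a VampPrior. \emph{AISTATS}, 2018.
\bibitem[Tsybakov(2009)]{tsybakov} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Tzen and Raginsky(2019)]{tzen} B. Tzen and M. Raginsky. Theoretical guarantees for sampling and inference in generative models with latent diffusions. \emph{COLT}, 2019.
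\bibitem[Vahdat and Kautz(2020)]{vahdat} A. Vahdat and J. Kautz. NVAE: a deep hierarchical variational autoencoder. \emph{NeurIPS}, 2020.
\bibitem[Wong and Shen(1995)]{wong} W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 1995.
\end{thebibliography}
\end{document}
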